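# Division-Free Iterations That Recover Quickly Compute Only Rational Functions: A Limit on Self-Stabilizing Minor Component Extraction

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Self-stabilizing rules for generalized minor component analysis (GMCA) are meant to avoid division and still recover from large disturbances. This paper studies all autonomous polynomial iterations, with any degree, any number of auxiliary variables and any real constants. An iteration *recovers quickly* if a fixed fraction of the real initial states of norm at most $\rho$ have norm at most $\exp(\rho^{o(1)})$ from step $\rho^{o(1)}$ onward. We prove that the iterates of such a map are locally uniformly bounded on the whole complex space. It follows that convergent rules of this kind compute exactly the rational functions of their input, up to a proper algebraic set of inputs. In particular, each such rule fails to extract the generalized minor component of almost every matrix pencil of size at least two, whereas one scalar division per step suffices. With no assumption on speed, we also prove that a real polynomial map whose orbits are all bounded has no linearly unstable periodic orbit.

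**INDEX TERMS** Generalized minor component analysis, self-stabilizing property, deterministic discrete time system, polynomial dynamics, dynamical degree.

## I. INTRODUCTION

The generalized minor component (GMC) of a pair of autocorrelation matrices $(R_y,R_x)$ is the generalized eigenvector with the smallest eigenvalue. An iteration that extracts it must control the length of its weight vector. Self-stabilizing rules [2], [3] do so through polynomial feedback instead of normalization. Li *et al.* [1] brought this design to GMCA with the generalized Douglas minor component (GDM) algorithm

$$w_{k+1}=w_k+\eta\left[(w_k^TR_yw_k)w_k-(w_k^TR_xw_k)^2R_x^{-1}R_yw_k\right].\tag{1}$$

They describe self-stability as stability of the norm from every initial value.

However, convergence proofs by the deterministic discrete time method [1], [4] start from a bounded region, and (1) diverges from large initial vectors for every fixed $\eta>0$ (Example 1). One may try to repair this with momentum, an eigenvalue estimate [5], an adaptive learning rate, or an inner iteration that imitates division. Polynomial differential equations easily achieve global self-stability. Can any polynomial iteration do so?

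Inspecting the leading term does not answer this question. In several variables, leading terms can cancel under iteration, and globally convergent maps can have iterates of unbounded degree [6]. We obtain the following results.

1. If every real orbit of a polynomial map is bounded, then no periodic orbit is linearly unstable (Theorem 2). The usual design, which makes the unwanted eigenvectors linearly unstable, therefore always creates unbounded orbits.
2. If a polynomial map recovers quickly (Definition 2), its iterates are locally uniformly bounded on complex space. Convergence from a real set of positive measure then forces convergence from every complex initial state (Theorems 3 and 4).
3. Convergent division-free rules that recover quickly compute only rational functions, apart from a proper algebraic set of inputs. They cannot extract the GMC of a generic pencil, even without normalizing it (Theorems 5 and 6).
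4. One scalar division per step removes the obstruction (Theorem 7).

Quick recovery permits any stabilization time polynomial in the number of digits of the disturbance. The disturbance is applied to the whole state, including the auxiliary variables.

The closest precedents are McMullen's impossibility theorem for complex rational root-finding iterations [7] and the description by Doyle and McMullen of what towers of such iterations compute [8]. Those works allow division and iterate one complex variable. Our proofs pass through an escape estimate for real orbits (Theorem 1). It is related to the Green functions of regular polynomial maps [9] and of polynomial maps of the plane [10]. The use of recursive inequalities between degrees is inspired by Xie [11], and the passage from plurisubharmonic to holomorphic functions follows Demailly [12].

Section II collects notation and known results, and Section III defines the class of rules. Sections IV, V and VI analyze divergence, self-stability and convergence. Section VII gives examples, and Section VIII concludes.

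## II. NOTATION AND PRELIMINARIES

### A. NOTATION

| Symbol | Meaning |
|---|---|
| $\lvert z\rvert$ | Euclidean norm |
| $\mathbb B(x,\rho)$, $\mathbb B(\rho)$ | Closed complex balls centered at $x$ and at $0$ |
| $F^k$ | The $k$th iterate of $F$ |
| $\log^+t$ | $\max\{0,\log t\}$ |
| $\deg P$ | Total degree, equal to $0$ for all constants |

A *fraction* of a real ball means relative Lebesgue measure.

### B. FORMULATIONS RELATED TO GMCA

Let $R_x,R_y$ be real symmetric positive definite matrices of size $n\ge2$. Write $R_yv_i=\lambda_iR_xv_i$, where $\lambda_1\ge\dots\ge\lambda_n>0$ and the $v_i$ are orthonormal for the inner product $u^TR_xv$. A GMC is a nonzero vector $w$ with $R_yw=\lambda_nR_xw$.

### C. KNOWN RESULTS

Intersection numbers on a complex projective variety of dimension $\nu$ are computed on smooth birational models that resolve the rational maps involved. We write $X\le Y$ if $Y-X$ is pseudoeffective. Intersection numbers of nef classes are nonnegative and monotone in this order.

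**(K1)** (Siu's inequality [13, Thm. 2.2.15].) If $X,Y$ are nef and $Y^\nu>0$, then $X\le \nu\,(X\cdot Y^{\nu-1})\,Y/Y^\nu$.

**(K2)** (Reverse Khovanskii–Teissier inequality of Lehmann and Xiao; see [14, Thm. 1.1].) For nef classes,
$$X^\nu\,(Y^i\cdot Z^{\nu-i})\le\binom\nu i(Y^i\cdot X^{\nu-i})(X^i\cdot Z^{\nu-i}).$$
Multiplying by $\binom\nu i$ and summing gives
$$X^\nu\,(Y+Z)^\nu\le(X+Y)^\nu\,(X+Z)^\nu.\tag{2}$$

**(K3)** ([15], [16].) Let $f$ be a dominant rational self-map, $H$ a big and nef divisor, and $H_k=(f^k)^*H$. The limits $\delta_i=\lim_k(H_k^i\cdot H^{\nu-i})^{1/k}\ge1$ exist, and $\delta_\nu$ is the topological degree of $f$.

**(K4)** (Hu [17].) If $\delta_1=1$, then $H_k\cdot H^{\nu-1}$ is bounded by a polynomial in $k$.

**(K5)** (Ohsawa–Takegoshi [18], after scaling.) Let $u$ be continuous and plurisubharmonic on an open ball $\Omega\subset\mathbb C^m$ of radius $R$, and let $y\in\Omega$. There is a holomorphic $h$ on $\Omega$ with $h(y)=e^{u(y)}$ and $\int_\Omega|h|^2e^{-2u}\le C(m)R^{2m}$.

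**(K6)** (Brudnyi–Ganzburg [19].) If $E$ occupies a fraction $\gamma>0$ of a ball in $\mathbb R^m$ and $\deg Q\le D$, then $|Q|\le(4m/\gamma)^D\sup_E|Q|$ on that ball.

*Lemma 1:* There is $C_m\ge4$ with the following property. Let $h$ be an entire vector-valued map on $\mathbb C^m$, and let $E$ occupy at least a fraction $\gamma>0$ of the real ball $|z|\le\rho$. For $t\ge1$ put
$$a=\sup_E\log^+|h|,\qquad b=\sup_{\mathbb B(e^t\rho)}\log^+|h|,\qquad\Lambda=\log(C_m/\gamma).$$
Then
$$\sup_{\mathbb B(\rho)}\log^+|h|\le a+\frac\Lambda t\,b+\Lambda+2.\tag{3}$$

*Proof:* Let $Q$ be the Taylor polynomial of $h$ of degree $D=\lceil b/t\rceil$. Cauchy's estimates give $|h-Q|\le e^b\sum_{j>D}e^{-jt}\le1$ on $\mathbb B(\rho)$. Apply (K6) to linear functionals of $Q$, and then apply Bernstein's growth inequality in each variable on the inscribed real cube. With $C_m=4m(2\sqrt m+1)^m$, this gives $|Q|\le e^{\Lambda D}(e^a+1)$ on $\mathbb B(\rho)$. Hence $|h|\le3e^{a+\Lambda D}$ there. ∎

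## III. DIVISION-FREE RULES

*Definition 1:* A *division-free rule* with input $\xi\in\mathbb R^s$, state $z_k\in\mathbb R^m$ and output $w_k$ is an iteration
$$z_{k+1}=F(z_k,\xi),\qquad w_k=G(z_k,\xi),$$
where $F$ and $G$ are polynomial in $z$ and their coefficients are real rational functions of $\xi$. Only inputs at which these coefficients are defined are considered.

Division is thus allowed in preprocessing the input. In particular, (1) is division-free with $\xi=(R_y,R_x)$. We omit $\xi$ when it is fixed.

*Definition 2:* A map $F:\mathbb R^m\to\mathbb R^m$ *recovers quickly* if there are $\gamma>0$ and a function $\tau(\rho)\ge1$ with $\tau(\rho)=\rho^{o(1)}$ such that, for every large $\rho$, at least a fraction $\gamma$ of the real ball $|z|\le\rho$ satisfies
$$\log^+|F^k(z)|\le\tau(\rho)\qquad\text{for all }k\ge\tau(\rho).\tag{4}$$

For example, it suffices that one percent of these states enter a fixed ball within $(\log\rho)^{100}$ steps and remain there. Nothing is assumed about their transients or about the other states.

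For a polynomial map $F$, extended to $\mathbb C^m$, and $r\ge0$, define
$$d_k=\max\{1,\deg F^k\},\qquad g_k=\log^+|F^k|,\qquad\phi_k(r)=\max_{\mathbb B(e^r)}g_k,\qquad c_k=\phi_k(0).$$
Since $d_{k+l}\le d_kd_l$, the *dynamical degree* $\delta=\lim d_k^{1/k}\ge1$ exists.

The function $g_k$ is plurisubharmonic. Therefore $\phi_k$ is convex and nondecreasing, its slopes are at most $d_k$, and $\phi_k(r)/r\to d_k$ unless $F^k$ is constant. Composition gives
$$\phi_{k+l}(r)\le d_l\phi_k(r)+c_l,\qquad\phi_{k+l}(0)\le\phi_k(c_l).\tag{5}$$
In particular $c_{k+1}\le c_k+c_1d_k$, so
$$\phi_k(r)\le d_kr+c_1\sum_{j<k}d_j.\tag{6}$$

## IV. DIVERGENCE ANALYSIS

In this section, we show that exponential degree growth forces most large real states to diverge. The difficulty is that the high-degree coefficients of $F^k$ could be extremely small. We overcome it by proving a doubling inequality for $\phi_k$, uniformly along an arithmetic progression of times.

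### A. AN INEQUALITY BETWEEN DEGREES

The Zariski closures of the sets $F^j(\mathbb C^m)$ are irreducible and decreasing. Their dimension drops until they become constant, so they equal a single variety $V$ for $j\ge m$. The restriction $f=F|_V$ is dominant. Assume $\nu=\dim V\ge1$, since otherwise $F^m$ is constant.

Let $H$ be the hyperplane class on the projective closure of $V$, and put $H_j=(f^j)^*H$. For a polynomial $P$, let $M(P)$ be the pullback of the point class under $P:V\dashrightarrow\mathbb P^1$. This class is nef. Put $q(P)=M(P)\cdot H^{\nu-1}$. Then
$$d_m^{1-\nu}\,q(P)\le\deg(P\circ F^m)\le\nu d_m\,q(P).\tag{7}$$

To see this, write $\pi=F^m:\mathbb C^m\to V$, and let $L$ be the hyperplane class of $\mathbb P^m$. We have $\deg(P\circ\pi)=\pi^*M(P)\cdot L^{m-1}$ and $\pi^*H\le d_mL$. By (K1), $M(P)\le\nu q(P)H$, which gives the upper bound. The generic fiber of $\pi$ has degree at least one, so
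$$q(P)\le\pi^*M(P)\cdot(\pi^*H)^{\nu-1}\cdot L^{m-\nu}\le d_m^{\nu-1}\deg(P\circ\pi).$$

The coordinate functions satisfy $M(z_i)\le H\le\sum_jM(z_j)$, by comparison of polar divisors. Hence (7) also shows that
$$d_{m+k}\asymp H_k\cdot H^{\nu-1},\tag{8}$$
with constants independent of $k$.

*Lemma 2:* Suppose $\delta>1$, and put $\Delta_j(P)=\deg(P\circ F^{m+j})$. There are $1<\sigma<\alpha<\delta$ such that, for all large $l$, every complex polynomial $P$ satisfies
$$\Delta_l(P)\le\max\{\sigma^l\Delta_0(P),\ \alpha^{-l}\Delta_{2l}(P)\}.\tag{9}$$

*Proof:* Choose an open interval $I\subset(1,\delta)$ on which a single index $p\in\{0,\dots,\nu\}$ maximizes $\delta_iy^{-i}$ for all $y\in I$. Fix $\sigma<\alpha$ in $I$. We may assume that $P$ is nonconstant on $V$.

Put $q_j=q(P\circ f^j)$ and $M=M(P\circ f^{2l})$. For $0\le j\le2l$, the projection formula gives
$$M\cdot H_j^{\nu-1}=\delta_\nu^jq_{2l-j},\qquad H_j^\nu=\delta_\nu^jH^\nu\ge\delta_\nu^j.$$
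Thus (K1) yields $M\le\nu q_{2l}H_0$ and $M\le\nu q_0H_{2l}$. Define
$$b=\nu\max\{\sigma^lq_0,\alpha^{-l}q_{2l}\},\quad X=H_l+M/b,\quad Y=\alpha^lH_0,\quad Z=\sigma^{-l}H_{2l}.$$
Then $M/b\le Y$ and $M/b\le Z$. By (2),
$$\frac{\delta_\nu^lq_l}{b}\le X^\nu\le4^\nu\,\frac{(H_l+Y)^\nu(H_l+Z)^\nu}{(Y+Z)^\nu}.\tag{10}$$
The right side does not depend on $P$. By (K3), the projection formula and the choice of $p$,
$$\begin{aligned}
(H_l+Y)^\nu&=e^{o(l)}(\delta_p\alpha^{\nu-p})^l,\\
(H_l+Z)^\nu&=e^{o(l)}(\delta_\nu\delta_p\sigma^{-p})^l,\\
(Y+Z)^\nu&\ge Z^p\cdot Y^{\nu-p}=e^{o(l)}(\delta_p^2\sigma^{-p}\alpha^{\nu-p})^l.
\end{aligned}$$
Substitution in (10) gives $q_l\le e^{o(l)}b$. By (7), this is (9) up to a factor $e^{o(l)}$ independent of $P$. Increasing $\sigma$ and decreasing $\alpha$ slightly absorbs that factor. ∎

### B. FROM DEGREES TO MAGNITUDES

Continue to assume $\delta>1$. Put
$$\beta=2\sigma^l,\qquad A=\alpha^l/2,\qquad k_j=2m+jl.$$
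Since $d_k=\delta^{k+o(k)}$, we can fix $l\ge m$ so large that (9) holds and
$$A\ge16\beta,\qquad d_{k_1}\ge Ad_{k_0},\qquad d_{k_2}\ge Ad_{k_1}.\tag{11}$$

*Lemma 3:* There is an integer $N\ge2$ with the following property. For every $\varepsilon>0$ there is $r_\varepsilon$ such that, for all $r\ge r_\varepsilon$ and all $k\ge2m$,
$$\phi_{k+l}(r)\le\max\{\phi_k(\beta r),\phi_{k+2l}(r/A)\}+\varepsilon\,\phi_{k-m}(Nr).\tag{12}$$

*Proof:* Put $(t_0,t_1,t_2)=(\sigma^l,1,\alpha^{-l})$, $F_i=F^{m+il}$ and $W_i=F_i(\mathbb B(e^{t_ir}))$. Choose $N$ so that all three sets lie in $\mathbb B(e^{(N-1)r})$ for large $r$. Every constant and threshold below is independent of $k$.

*Step 1: polynomials of fixed degree.* For each $D$ there is $C_D$ such that
$$\sup_{W_1}|Q|\le C_D\sup_{W_0\cup W_2}|Q|\qquad(\deg Q\le D,\ r\ge0).\tag{13}$$
Indeed, suppose that for $i=0,2$ the homogeneous parts of $Q\circ F_i$ of degrees at least $j/t_i$ vanish. Then the part of $Q\circ F_1$ of degree $j$ vanishes. For $j\ge1$ this follows from (9), and for $j=0$ it follows from $Q\circ F_1=Q\circ F_0\circ F^l$.

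Consequently, on the finite-dimensional space of such polynomials of degree at most $D$, the latter part is a linear function of the former parts. By Cauchy's estimates, each of the former parts is at most $e^{-jr}\sup_{W_0\cup W_2}|Q|$ on the unit ball. Multiplying by $e^{jr}$ and summing over $j$ proves (13).

*Step 2: neighborhoods of the images.* There are a closed ball $U\subset\mathbb B(1)$ of positive radius and $c>0$ such that, for $i=0,2$, all large $R$ and all $x\in RU$,
$$F^m\big(\mathbb B(F_i(x),R^{-c})\big)\subset F^m\big(F_i(\mathbb B(x,1))\big).\tag{14}$$
Both maps $F^m\circ F_i$ are dominant onto $V$. Outside the zero set of some nonzero polynomial $\Theta$, they are submersions into the smooth part of $V$, and hence are open maps to $V$. Since $F^m:\mathbb C^m\to V$ is continuous, the inclusion holds with some positive radius, locally uniformly in $x\in\{\Theta\ne0\}$.

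Choose $U$ so that the top homogeneous part of $\Theta$ has no zero on it. Then $\Theta$ has no zero on $RU$ for large $R$. By compactness, the supremum of the radii at most one that work for all $x\in RU$ is positive. It is a semialgebraic function of $R$, so it eventually exceeds a fixed negative power of $R$ [20, Sec. 2.6]. This proves (14).

*Step 3: reduction to a fixed degree.* Let $S=\phi_{k-m}(Nr)$, and let $T$ be the maximum in (12). Choose $y\in W_1$ with $g_{k-m}(y)=\phi_{k+l}(r)$. If $S=0$, this value is zero and (12) holds.

Otherwise, fix an integer $D\ge1$. Apply (K5) at $y$, on the open ball $\Omega=\{|z|<e^{Nr}\}$, to
$$u=Dr\,g_{k-m}/S,\qquad 0\le u\le Dr.$$
By the submean inequality, the resulting function $h$ satisfies
$$|h(x)|\le C(e^{Nr}/\varrho)^m\exp\sup_{\mathbb B(x,\varrho)}u\qquad\text{if }\mathbb B(x,\varrho)\subset\Omega.\tag{15}$$
In particular, $|h|\le C'e^{Dr}$ on $\mathbb B(e^{Nr}/2)$. Its Taylor polynomial $Q$ of degree $D$ therefore satisfies
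$$|h-Q|\le C'e^{Dr}\sum_{j>D}(2e^{-r})^j\le\tfrac12\qquad\text{on }\mathbb B(e^{(N-1)r}),$$
once $r$ is large in terms of $D$. Thus $|Q(y)|\ge e^{u(y)}/2$.

For $i=0,2$, take $R=e^{t_ir}$ and $x\in RU$. Since $g_{k-m}=g_{k-2m}\circ F^m$ and $R+1\le R^2$, inclusion (14) gives
$$g_{k-m}\le\phi_{k+il}(2t_ir)\le T\qquad\text{on }\mathbb B(F_i(x),R^{-c}).$$
By (15), $|Q\circ F_i|\le\exp(C_1r+DrT/S)$ on $RU$, where $C_1$ does not depend on $D$.

On polynomials of bounded degree, the supremum norms on $U$ and on $\mathbb B(1)$ are equivalent. After scaling by $R$, the same bound therefore holds on $\mathbb B(R)$, up to a factor depending on $D$ but not on $r$. Now (13) yields
$$\frac{Dr}{S}\phi_{k+l}(r)\le\frac{Dr}{S}T+C_1r+C_D'.$$
Choose $D\ge(C_1+1)/\varepsilon$, and then require $r\ge C_D'$. ∎

*Lemma 4:* Put $\psi_j=\phi_{k_j}$ and $K=2(d_l+c_l)$. There is $r_0\ge1$ such that
$$\psi_j(r)\ge(A/4)^j,\qquad\psi_j(Ar)\le K\psi_j(r)\qquad(j\ge0,\ r\ge r_0).\tag{16}$$

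*Proof:* Put $K'=(d_{l-m}+c_{l-m})K^N$ and $\varepsilon=1/(4K')$. Consider the statements
$$(\mathrm P_j):\ \psi_j(Ar)\le2\psi_{j+1}(r)\ \text{ for all }r\ge r_0,\qquad(\mathrm Q_j):\ \psi_j(r_0)\ge\max\{1,2\psi_j(0)\}.$$
By (11), we can choose $r_0\ge\max\{1,c_l,r_\varepsilon\}$ so that $(\mathrm P_0)$, $(\mathrm P_1)$ and $(\mathrm Q_0)$ hold.

By convexity, $(\mathrm Q_j)$ implies
$$\psi_j(tr)\ge\tfrac t2\,\psi_j(r)\qquad(t\ge1,\ r\ge r_0).\tag{17}$$
Together with (5), the statements $(\mathrm P_j)$ and $(\mathrm Q_j)$ therefore imply
$$\psi_{j+1}(r)\ge\tfrac A4\psi_j(r),\qquad\psi_j(Ar)\le K\psi_j(r)\qquad(r\ge r_0).\tag{18}$$
They also imply $(\mathrm Q_{j+1})$, because $A\ge32$ and
$$\psi_{j+1}(0)\le\psi_j(c_l)\le\psi_j(r_0)\le\tfrac4A\psi_{j+1}(r_0).$$

Suppose now that $(\mathrm P_0),\dots,(\mathrm P_j)$ hold, where $j\ge1$. Then $(\mathrm Q_0),\dots,(\mathrm Q_{j+1})$ hold. For $r\ge r_0$, Lemma 3 at $Ar$ gives
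$$\psi_{j+1}(Ar)\le\psi_j(A\beta r)+\psi_{j+2}(r)+\varepsilon\phi_{m+jl}(NAr).$$
By $(\mathrm P_j)$, (17) and (11),
$$\psi_j(A\beta r)\le2\psi_{j+1}(\beta r)\le\tfrac{4\beta}A\psi_{j+1}(Ar)\le\tfrac14\psi_{j+1}(Ar).$$
By (5), (18) and $N\le A^N$,
$$\phi_{m+jl}(NAr)\le(d_{l-m}+c_{l-m})\psi_{j-1}(NAr)\le K'\psi_{j-1}(Ar)\le K'\psi_{j+1}(Ar).$$
Hence $\frac12\psi_{j+1}(Ar)\le\psi_{j+2}(r)$, which is $(\mathrm P_{j+1})$. Thus (18) holds for every $j$, and (16) follows. ∎

### C. ESCAPE OF REAL ORBITS

*Theorem 1:* Let $F:\mathbb R^m\to\mathbb R^m$ be polynomial with $\delta>1$. There are $c,C>0$ such that, for every large $\rho$, all but a fraction $C\rho^{-c}$ of the real ball $|z|\le\rho$ satisfies
$$\limsup_{k\to\infty}\big(\log^+|F^k(z)|\big)^{1/k}>1.$$

*Proof:* Let $r=\log\rho\ge r_0$. Let $E_j$ be the part of the real ball where $g_{k_j}\le\psi_j(r)/2$, and let $\gamma_j$ be its fraction. When $\gamma_j>0$, put $\Lambda_j=\log(C_m/\gamma_j)$. Lemma 1 with $t=r$, together with (16), gives
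$$\tfrac12\psi_j(r)\le\Lambda_j\big(K\psi_j(r)/r+1\big)+2.$$
Since $\psi_j(r)\to\infty$, we obtain $\limsup_j\gamma_j\le C_m\rho^{-1/(2K)}$.

By Fatou's lemma, this also bounds the fraction of points that lie in all but finitely many $E_j$. Every other point satisfies $g_{k_j}(z)>\frac12(A/4)^j$ for infinitely many $j$. ∎

## V. SELF-STABILIZING ANALYSIS

A point of period $p$ is *linearly unstable* if the Jacobian of $F^p$ there has an eigenvalue of modulus greater than one. The first result of this section makes no assumption on speed.

*Theorem 2:* Let $F:\mathbb R^m\to\mathbb R^m$ be polynomial.

(a) If a linearly unstable periodic point has a real neighborhood in which every initial state has a bounded orbit, then $\delta>1$. Hence the conclusion of Theorem 1 holds.

(b) If every real orbit is bounded, then no real periodic point is linearly unstable.

(c) If the iterates are uniformly bounded on each real ball, then $F$ has zero topological entropy on every compact invariant subset of $\mathbb R^m$.

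*Proof:* (a) After passing to an iterate and translating, assume $F(0)=0$. Let $J$ be the Jacobian at $0$, with spectral radius $\mu>1$. There are $s\in\{1,2\}$, a linear injection $\iota:\mathbb R^s\to\mathbb R^m$ and a matrix $T$ such that $J\iota=\iota T$ and $T/\mu$ is orthogonal.

We use Poincaré's classical construction. In a suitable norm, $F$ has Lipschitz constant $\mu'<\mu^2$ on a complex neighborhood of $0$. Consider the holomorphic maps $\Phi$ on a small ball in $\mathbb C^s$ with $\|\Phi(x)-\iota x\|\le B|x|^2$, and give them the distance $\sup\|\Phi_1(x)-\Phi_2(x)\|/|x|^2$. If $B$ is large and the ball is small, the operator $\Phi\mapsto F\circ\Phi\circ T^{-1}$ preserves this complete space and contracts it by $\mu'/\mu^2$.

Its fixed point is real on real points and satisfies
$$\Phi(Tx)=F(\Phi(x)).\tag{19}$$
This equation extends $\Phi$ to a nonconstant entire map.

By hypothesis, $\sup_k|\Phi(T^kx)|<\infty$ for all real $x$ near $0$. By Baire's theorem, the bound is uniform on some real ball $E$ inside the unit ball. The set $T^kE$ occupies a fixed fraction of the real ball of radius $\mu^k$.

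Put $b_k=\sup_{\mathbb B(\mu^k)}\log^+|\Phi|$. Apply Lemma 1 to $T^kE$ with $t=j\log\mu$, where $j$ is a sufficiently large fixed integer. This gives $b_k\le C+b_{k+j}/2$, that is,
$$b_{k+j}-2C\ge2(b_k-2C).$$
Since $b_k\to\infty$, the sequence grows exponentially. But (19) gives $b_k\le\phi_k(b_0)$, which by (6) would be $e^{o(k)}$ if $\delta=1$. Hence $\delta>1$.

(b) This follows from (a) and Theorem 1.

(c) Theorem 1 gives $\delta=1$. By Markov's inequality, the Lipschitz constant of $F^k$ on a fixed real ball is $O(d_k^2)=e^{o(k)}$. The entropy of $F$ on a compact invariant subset of that ball is at most $m/k$ times the $\log^+$ of this constant. Let $k\to\infty$. ∎

*Theorem 3:* A polynomial map $F:\mathbb R^m\to\mathbb R^m$ recovers quickly if and only if, for every $\varepsilon>0$, there is $C_\varepsilon$ such that
$$\log^+|F^k(z)|\le C_\varepsilon(1+|z|)^\varepsilon\qquad\text{for all }k\ge0\text{ and all }z\in\mathbb C^m.\tag{20}$$

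*Proof:* If (20) holds, take $\tau(\rho)=1+\sup_k\phi_k(\log\rho)$.

Conversely, suppose that $F$ recovers quickly, and let $E_\rho$ be the set where (4) holds. Its points have bounded orbits, so Theorem 1 gives $\delta=1$. If $F^m$ is constant, the degrees are bounded. Otherwise, (8) and (K4) show that $d_k$ grows at most polynomially.

By (6), $g_k\le\rho^{o(1)}$ on $E_\rho$ for $k<\tau(\rho)$. Condition (4) covers the remaining times. Hence, for every $\varepsilon>0$ and all large $\rho$,
$$\sup_k\sup_{E_\rho}g_k\le\rho^\varepsilon.$$

Put $\Lambda=\log(C_m/\gamma)$ and $t=2\Lambda$. It suffices to treat $\varepsilon$ with $e^{\varepsilon t}<2$. For all large $r$ and every $k$, Lemma 1 gives
$$\phi_k(r)\le e^{\varepsilon r}+\Lambda+2+\tfrac12\phi_k(r+t).$$
Iterate this inequality with $k$ fixed. Since $\phi_k$ grows at most linearly, $2^{-j}\phi_k(r+jt)\to0$. Therefore
$$\phi_k(r)\le\frac{e^{\varepsilon r}}{1-e^{\varepsilon t}/2}+2\Lambda+4.$$
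The right side is independent of $k$. Monotonicity of $\phi_k$ handles small $r$, and (20) follows. ∎

*Remark 1:* This proof is the only place where (K4) is used. If $\tau(\rho)=O(\log\rho)$, the bound $d_k=e^{o(k)}$ suffices in its place.

## VI. CONVERGENCE ANALYSIS

### A. WHAT DIVISION-FREE RULES COMPUTE

*Theorem 4:* Suppose that a polynomial map $F$ recovers quickly and that its orbits converge from a set $E\subset\mathbb R^m$ of positive measure. Then $F^k$ converges locally uniformly on $\mathbb C^m$ to an entire map $\Pi$. Moreover, a polynomial that vanishes on $\Pi(E)$ vanishes at every complex fixed point of $F$.

*Proof:* By Theorem 3 and Montel's theorem, every subsequence of the iterates has a locally uniformly convergent subsequence. Any two limit maps agree on $E$. An entire function that vanishes on a real set of positive measure is identically zero, so all limit maps coincide. This proves convergence.

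If $P\circ\Pi=0$ on $E$, the same uniqueness property gives $P\circ\Pi\equiv0$. At a fixed point $z$ we have $\Pi(z)=z$, so $P(z)=0$. ∎

We say that a rule *stably computes* a number $y$ at the input $\xi$ if two conditions hold. First, $F(\cdot,\xi)$ recovers quickly. Second, from a set of initial states of positive measure, the state converges and the output tends to $y$.

*Theorem 5:* Let $\mathcal U\subset\mathbb R^s$ be Zariski dense, for example a nonempty open set. If a division-free rule stably computes $y(\xi)$ at every $\xi\in\mathcal U$, then $y$ agrees with a rational function outside a proper algebraic subset.

Conversely, a real rational function $P/Q$ is stably computed, on any compact set where $Q\ne0$, by a rule that is polynomial in both the state and the input.

*Proof:* By Chevalley's theorem, the set
$$\Gamma=\{(\xi,G(z,\xi)):\ \xi\in\mathbb C^s,\ z\in\mathbb C^m,\ F(z,\xi)=z\}$$
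is constructible. For $\xi\in\mathcal U$, a fixed point exists because some orbit converges. Theorem 4, applied to $G-y(\xi)$, shows that the fiber of $\Gamma$ over $\xi$ is exactly $\{y(\xi)\}$.

The inputs with a one-point fiber form a constructible set. This set is Zariski dense, so it contains a nonempty Zariski open set. Thus $\Gamma$ has exactly one component that dominates $\mathbb C^s$, and its projection has degree one. In characteristic zero this projection is birational. Over a nonempty Zariski open set, $\Gamma$ is therefore the graph of a rational function.

For the converse, use
$$z_{k+1}=z_k+\eta Q(\xi)\big(P(\xi)-Q(\xi)z_k\big),\qquad w_k=z_k,$$
with $0<\eta Q^2<1$ on the compact set. Each step multiplies the error $z_k-P/Q$ by $1-\eta Q^2$. ∎

*Theorem 6:* Let $n\ge2$, and fix any division-free rule with input $(R_y,R_x)$. Consider the pencils for which both of the following hold:

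(i) the rule recovers quickly;

(ii) from a set of initial states of positive measure, the state converges and the output tends to a GMC, of any sign and any nonzero length.

These pencils lie in a proper algebraic subset. In particular, they have measure zero.

*Proof:* Suppose that they are Zariski dense. Let $\Gamma$ consist of the complex pairs $(\xi,\lambda)$ for which some $z\in\mathbb C^m$ satisfies
$$F(z,\xi)=z,\qquad G(z,\xi)\ne0,\qquad(R_y-\lambda R_x)G(z,\xi)=0.$$
For a pencil satisfying (i) and (ii), Theorem 4 shows that $(R_y-\lambda_nR_x)G$ vanishes at every complex fixed point. Since $R_x$ is invertible, the fiber of $\Gamma$ is exactly $\{\lambda_n\}$.

As in Theorem 5, $\Gamma$ is generically the graph of a rational function. That function is a root of $\det(R_y-\lambda R_x)$.

However, the invertible substitution $R_y\mapsto R_y+\lambda R_x$ turns this polynomial into the determinant of a generic symmetric matrix, which is irreducible. By Gauss's lemma, $\det(R_y-\lambda R_x)$ is irreducible as a polynomial in $\lambda$ over $\mathbb C(\xi)$. Its degree is $n\ge2$, so it has no rational root. This is a contradiction. ∎

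*Remark 2:* The proof applies unchanged to the principal component, and to ordinary eigenvectors with $R_x=I$. It also covers division-free schemes that extract several GMCs, since their first output is a GMC.

### B. AN ALGORITHM WITH ONE DIVISION

Let $0<2\eta\lambda_1<1$, for instance $\eta=1/(2\operatorname{tr}R_x^{-1}R_y)$. Consider the following rescaled power iteration:
$$w_{k+1}=\frac{2\,(w_k-\eta R_x^{-1}R_yw_k)}{1+w_k^TR_xw_k-2\eta\,w_k^TR_yw_k}.\tag{21}$$

*Theorem 7:* Iteration (21) is defined on all of $\mathbb R^n$ and maps it into a bounded set, so it recovers quickly. If $\lambda_n<\lambda_{n-1}$ and $w_0^TR_xv_n\ne0$, then $w_k$ converges geometrically to $\pm v_n$.

*Proof:* Put $s_i=1-2\eta\lambda_i\in(0,1)$ and $w_k=\sum_iz_i(k)v_i$. Then
$$z_i(k+1)=\frac{(1+s_i)z_i(k)}{1+\sum_js_jz_j(k)^2}.$$
The denominator is at least one, and $|z(k+1)|\le2|z(k)|/(1+s_1|z(k)|^2)\le s_1^{-1/2}$.

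Write $s=s_n$. The sign of $z_n$ is constant. For $i<n$, each step multiplies $z_i/z_n$ by $(1+s_i)/(1+s)<1$. Hence
$$\varepsilon_k=\sum_{i<n}\frac{s_iz_i(k)^2}{s\,z_n(k)^2}$$
decays geometrically. The numbers $y_k=1/|z_n(k)|$ satisfy
$$y_{k+1}=\frac{y_k+s(1+\varepsilon_k)/y_k}{1+s}\ge\frac{2\sqrt s}{1+s}\ge s.$$
For $k\ge1$, it follows that
$$|y_{k+1}-1|=\frac{\left|(y_k-1)(1-s/y_k)+s\varepsilon_k/y_k\right|}{1+s}\le\frac{|y_k-1|}{1+s}+\varepsilon_k.$$
Thus $y_k\to1$ geometrically. ∎

## VII. EXAMPLES

### A. EXAMPLE 1: THE GDM ALGORITHM

On the line $w=tv_i$, iteration (1) becomes
$$t\mapsto t\,[1+\eta\lambda_it^2(1-t^2)].$$
Once $\eta\lambda_it^2(t^2-1)\ge3$, the modulus of $t$ at least doubles at every step. For a fixed learning rate, the self-stability in [1, Sec. IV] therefore does not extend to all initial values.

If $\lambda_i>\lambda_n$, the fixed point $v_i$ has the multiplier $1+\eta(\lambda_i-\lambda_n)>1$. By Theorem 2, every polynomial modification of (1) that retains a linearly unstable fixed point also has an unbounded real orbit.

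### B. EXAMPLE 2: QUICK RECOVERY WITH UNBOUNDED DEGREES

The map $F(x,y)=(x/2,(1+x)y)$ has $d_k=k+1$. On the ball of radius $\rho$ it satisfies $g_k=O(\log^2\rho)$ uniformly in $k$, so it recovers quickly. Its limit map is
$$\Pi(x,y)=\Big(0,\ y\prod_{j\ge0}(1+2^{-j}x)\Big),$$
which is entire and transcendental. Hence Theorem 3 cannot be strengthened to bounded degrees, and the map $\Pi$ in Theorem 4 need not be polynomial.

### C. EXAMPLE 3: LOCAL CONVERGENCE AND CONTINUOUS TIME

For $\xi>0$, the iteration $x\mapsto x(3-\xi x^2)/2$ converges to $\xi^{-1/2}$ from nearby initial states. The differential equation $\dot x=x-\xi x^3$ converges to $\pm\xi^{-1/2}$ from every nonzero initial state, and all its solutions enter a fixed interval by time one. The obstruction in Theorem 5 thus depends on both large disturbances and discrete time.

## VIII. CONCLUSION

Convergent division-free rules that recover quickly were shown to compute exactly the rational functions, up to a proper algebraic set of inputs. For generic pencils, self-stabilizing GMC extraction with quick recovery therefore needs a non-polynomial operation on the state, and one scalar division is enough. Independently of speed, a polynomial rule cannot have both a linearly unstable equilibrium and only bounded orbits.

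We have not determined whether the time limit in Definition 2 can be removed from Theorems 4–6. Rules with an externally scheduled learning rate, or with registers protected from disturbance, lie outside the model.
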